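\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{assump}{Assumptions}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rmq}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\fz}{f_{\mathbf{z},\lambda}}

\title{Learning Rates for Convolutional Kernels\\ without Harmonic Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence rates obtained by Scetbon and Harchaoui for regularized least-squares in the reproducing kernel Hilbert space of a convolutional network. The proof needs no spherical harmonics, no estimate of eigenvalue decay and no perturbation of operators. It truncates a power series, applies Bernstein's inequality to one random vector, and subtracts two normal equations. It recovers the rates, the sample-size conditions and the confidence level of the original theorem, and it removes the density assumption on the distribution of the images.
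\end{abstract}

\section{Introduction}
One way to study a convolutional neural network (CNN) is to place the functions it computes in a reproducing kernel Hilbert space (RKHS) and to ask how fast one can learn there. Scetbon and Harchaoui~\cite{SH} did this for images made of $n$ normalized patches of size $d$. Their main result~\cite[Thm.~5.1]{SH} concerns networks whose upper layers compose to a polynomial of degree $D$. For smooth enough targets, regularized least-squares on $\ell$ examples has excess risk of order $\log(\ell)^{(d-1)\min(D,n)}/\ell$ with high probability. The theorem also gives rates for rougher targets, including targets outside the RKHS.

Their proof is spectral. It diagonalizes the kernel in products of spherical harmonics, estimates the eigenvalues through series of Gamma functions, and ranks them with their multiplicities. A min-max argument then transfers the decay to distributions with a bounded density. Finally, a general risk bound is quoted from a companion paper~\cite{SH2}.

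We replace this chain, including the quoted bound, by three steps. First, cutting off the Taylor series of the kernel shows that the RKHS is uniformly close to a space of polynomials of small dimension. Second, this controls the empirical means of all products $(y-f(x))h(x)$ with $f,h$ in the RKHS, because these products are linear functionals of a single random vector. Third, by the normal equations, the squared estimation error is at most the deviation of one such mean.
\medbreak
Our contribution is this proof. It establishes the theorem in all three of its regimes, with explicit constants. The only concentration inequality involved is classical, and we include its proof. The argument also gives somewhat more than the original statement: the images may have any distribution, one event serves all admissible regularization parameters, and the bound is linear rather than quadratic in the confidence parameter. The Mercer decomposition and the minimax lower bound of~\cite{SH} are separate results, which we neither use nor reprove. Complete proofs are in the appendix.

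\section{Basic Notions}\label{sec:basic}

\textbf{Image Space.} Fix $d\geq 2$ and $n\geq 1$. An image is a point $x=(x(1),\dots,x(n))$ of $\I:=(S^{d-1})^n$, where $S^{d-1}$ is the unit sphere of $\mathbb{R}^d$. The vector $x(i)$ is the $i$-th patch, and $x(i)_j$ is its $j$-th coordinate. We write $\Vert\cdot\Vert_\infty$ for the uniform norm on $\I$.

\medbreak\noindent
\textbf{Multi-Layer Kernel.} The kernel attached in~\cite{SH} to a network with $N\geq 2$ layers is
\[
K(x,x'):=g\Big(\sum_{i=1}^n f_1\big(\langle x(i),x'(i)\rangle\big)\Big),\qquad g:=f_N\circ\dots\circ f_2 ,
\]
where $f_i$ is the Taylor series of the $i$-th activation with each coefficient replaced by its absolute value. Throughout we work under the hypotheses of~\cite[Thm.~5.1]{SH}:
\begin{itemize}
\item $f_1(s)=\sum_{m\geq 0}b_ms^m$ with $0\leq b_m\leq c_1r^m$, for some $c_1>0$ and $0<r<1$;
\item $g$ is a polynomial of degree $D\geq 1$ with non-negative coefficients.
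\end{itemize}
We set
\[
d^*:=\min(D,n),\qquad \alpha:=(d-1)d^*,\qquad t:=r^{-1/2}>1,\qquad \kappa:=\sqrt{1+g(nf_1(t))}<\infty .
\]
Let $H$ be the RKHS of $K$, and let $K_x:=K(x,\cdot)$. As $K$ is continuous and $\I$ is compact, $H$ is separable and consists of continuous functions. Moreover $\Vert K_x\Vert_H^2=g(nf_1(1))\leq\kappa^2$, so that $\Vert f\Vert_\infty\leq\kappa\Vert f\Vert_H$ on $H$.

\section{Polynomial Approximation of Multi-Layer Kernels}

The architecture of the network enters the argument only through the following proposition. The exponent $\alpha$ counts free coordinates: a monomial in the expansion of $K$ involves at most $d^*$ patches, and a normalized patch has $d-1$ degrees of freedom.

\begin{prop}\label{prop:approx}
There is a constant $Q\geq 1$, depending only on $n,d,D,r,\kappa$, with the following property. For every $\ell\geq 3$ there is a linear space $V$ of polynomial functions on $\I$ such that $\dim V\leq Q\log(\ell)^\alpha$ and, for every $f\in H$, some $v\in V$ satisfies
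\[
\Vert f-v\Vert_\infty\leq \Vert f\Vert_H/\sqrt{\ell}.
\]
\end{prop}

No measure appears in this statement, so no change of measure will be needed.

\section{Regularized Least-Squares with Multi-Layer Kernels}

\textbf{Setting.} Let $\rho$ be a Borel probability measure on $\I\times\mathbb{R}$ with $\int y^2d\rho<\infty$. Denote by $\nu$ its marginal on $\I$, by $f_\rho(x):=\int y\,d\rho(y|x)$ the regression function, and by $\Vert\cdot\Vert_\rho$ the norm of $L_2(\nu)$. The integral operator $Tf:=\int K(x,\cdot)f(x)\,d\nu(x)$ on $L_2(\nu)$ is self-adjoint, with spectrum in $[0,\kappa^2]$. Given a sample $\mathbf{z}=((x_i,y_i))_{i=1}^\ell$ with law $\rho^\ell$ and $\lambda>0$, the regularized least-squares estimator is
\[
\fz:=\operatorname*{argmin}_{f\in H}\Big\{\frac1\ell\sum_{i=1}^\ell(f(x_i)-y_i)^2+\lambda\Vert f\Vert_H^2\Big\}.
\]
We write $\E$ and $\Eh$ for integration in $(x,y)$ against $\rho$ and against the empirical measure of $\mathbf{z}$.

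\begin{assump}\label{assump}
Fix $B,B_\infty,L,\sigma>0$. For $0<\beta\leq 2$, let $\mathcal{G}_\beta$ be the set of measures $\rho$ as above such that
\begin{itemize}
\item $f_\rho(x)^2\leq B_\infty$ for $\nu$-almost all $x$;
\item $f_\rho=T^{\beta/2}g_\rho$ for some $g_\rho\in L_2(\nu)$ with $\Vert g_\rho\Vert_\rho^2\leq B$;
\item $\int|y-f_\rho(x)|^m d\rho(y|x)\leq\frac12m!\,\sigma^2L^{m-2}$ for all integers $m\geq 2$ and $\nu$-almost all $x$.
\end{itemize}
\end{assump}

\begin{rmq}
The class $\mathcal{G}_{\omega,\beta}$ of~\cite{SH} is the subset of $\mathcal{G}_\beta$ on which $\nu$ has a density smaller than $\omega$ with respect to the product of the surface measures. The moment condition is printed there without the factor $\sigma^2$; this is our case $\sigma=1$.
\end{rmq}

For $\ell\geq 3$ and $\tau\geq 1$, and with $Q$ from Prop.~\ref{prop:approx}, define
\[
M:=\max(\sigma,L)+\sqrt{B_\infty}+\kappa,\qquad A_0:=(54M)^2Q,\qquad
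\varepsilon:=A_0\,\tau\,\frac{\log(\ell)^\alpha}{\ell},
\]
and equip $H$ with a second norm, $\Vert h\Vert_\varepsilon^2:=\Vert h\Vert_\rho^2+\varepsilon\Vert h\Vert_H^2$. All the randomness is handled by one inequality.

\begin{prop}\label{prop:dev}
Let $\rho\in\mathcal{G}_\beta$, $\ell\geq 3$ and $\tau\geq 1$. With $\rho^\ell$-probability at least $1-e^{-4\tau}$,
\begin{equation}\label{eq:dev}
(\Eh-\E)\big[(y-f(x))\,h(x)\big]\leq\frac{\sqrt\varepsilon}{2}\,\big(1+\Vert f\Vert_H\big)\,\Vert h\Vert_\varepsilon
\qquad\text{for all } f,h\in H .
\end{equation}
\end{prop}

The rest is deterministic. Taking for $f$ the estimator, and for $h$ the difference between the estimator and its population version, leads to a risk bound.

\begin{prop}\label{prop:risk}
Let $\rho\in\mathcal{G}_\beta$. If the sample satisfies~\eqref{eq:dev}, then for every $\lambda\geq\varepsilon$
\[
\Vert \fz-f_\rho\Vert_\rho^2\leq 6B\lambda^\beta+3(1+B\kappa^2)\,\varepsilon .
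\]
\end{prop}

Three choices of $\lambda$ now give the theorem of Scetbon and Harchaoui.

\begin{thm}\label{thm:main}
Let $K$ be as in Section~\ref{sec:basic}. Set $A:=2^\alpha A_0$ and $C:=2B+(1+B\kappa^2)A_0$; neither depends on $\beta$. Let $0<\beta\leq 2$, $\rho\in\mathcal{G}_\beta$ and $\tau\geq 1$, and suppose that one of the following holds.
\begin{itemize}
\item $\beta>1$, $\lambda_\ell=\ell^{-1/\beta}$, $a_\ell=\log(\ell)^\alpha/\ell$, and
\[
\ell\geq\max\Big(e^\beta,\ \big(A\beta^{-\alpha}\tau^2\log(\ell)^\alpha\big)^{\frac{\beta}{\beta-1}}\Big).
\]
\item $\beta=1$, $\lambda_\ell=a_\ell=\log(\ell)^\mu/\ell$ for some $\mu>\alpha$, and
\[
\ell\geq\max\Big(\exp\big((A\tau)^{\frac1{\mu-\alpha}}\big),\ e\log(\ell)^\mu\Big).
\]
\item $\beta<1$, $\lambda_\ell=\log(\ell)^{\alpha/\beta}/\ell$, $a_\ell=\log(\ell)^\alpha/\ell^\beta$, and
\[
\ell\geq\max\Big(\exp\big((A\tau)^{\frac{\beta}{\alpha(1-\beta)}}\big),\ e\log(\ell)^{\alpha/\beta}\Big).
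\]
\end{itemize}
Then, with $\rho^\ell$-probability at least $1-e^{-4\tau}$,
\[
\Vert f_{\mathbf{z},\lambda_\ell}-f_\rho\Vert_\rho^2\leq 3C\tau\,a_\ell .
\]
\end{thm}

Since $\mathcal{G}_{\omega,\beta}\subset\mathcal{G}_\beta$ and $\tau\leq\tau^2$, this contains~\cite[Thm.~5.1]{SH}, which asserts the bound $3C\tau^2a_\ell$ on $\mathcal{G}_{\omega,\beta}$.

\paragraph{Overlapping patches.} If two patches share a pixel, then $\nu$ is carried by a set of the form $\{x(i)_j=x(i')_{j'}\}$ with $i\neq i'$, so it has no density. Such distributions lie outside $\mathcal{G}_{\omega,\beta}$, but Theorem~\ref{thm:main} allows them.

\paragraph{Non-polynomial layers.} The degree of $g$ serves only to bound the number of patches in a monomial. If $g$ is an entire function with non-negative coefficients, as for exponential activations, the same proof gives all the statements above with $d^*=n$.

\section{Related works}

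The kernel, the theorem, and the observation that at most $d^*$ patches interact are due to~\cite{SH}. The companion work~\cite{SH2} follows the spectral route for dot-product kernels on one sphere. We know of no other proof of the theorem.

Polynomial approximation is a classical way to bound the complexity of an analytic kernel~\cite{LR}. In~\cite{Belkin}, the author uses approximation theory to obtain eigenvalue bounds that do not depend on the measure. Truncated Taylor features appear in~\cite{CKS}, and in~\cite{AP} the authors show that on an algebraic variety the rank they require is governed by the dimension of the variety. In~\cite[Thm.~1]{JAT}, the authors bound the effective dimension of Gram matrices, over all designs, by dominating the kernel with a low-rank kernel plus a kernel with small diagonal. Prop.~\ref{prop:approx} and inequality~\eqref{eq:kx} below apply these ideas to the multi-layer kernel, and we claim no novelty for the principle.

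Normalizing an empirical process by the regularized norm, and controlling it through the effective dimension and an exponential inequality in Hilbert space, goes back at least to~\cite{Zhang}. The inequality we use is that of~\cite{PS}, with the proof of~\cite{Pinelis}. The comparison with the population solution and the bias bounds~\eqref{eq:bias} are standard~\cite{SZ,CDV}.

The closest alternative to our proof would feed a bound in the style of~\cite{JAT} into the integral operator method of~\cite{CDV,LGZ,FS}. That method bounds the noise and the empirical covariance operator separately, and then compares the inverse of the regularized empirical operator with its population counterpart. The two components of our random vector are, in operator language, quantities familiar from those works; see in particular~\cite{LGZ}. Treating them as one vector, and applying the resulting inequality to the estimator itself, removes the second concentration bound and the comparison of inverses. The vector does not involve the population solution, so targets outside $H$ need no separate probabilistic treatment. In~\cite{MR}, the authors give a different elementary analysis of ridge regression, based on exchangeability. It bounds the risk in expectation, whereas Theorem~\ref{thm:main} requires an exponential confidence level.

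\section{Conclusion}
The upper rates for regularized least-squares with a convolutional kernel follow from one property of its RKHS: the unit ball lies within $\ell^{-1/2}$ of a space of dimension $O(\log(\ell)^{(d-1)d^*})$. This property can be read off the Taylor series of the kernel. One use of Bernstein's inequality then turns it into the rates, whatever the distribution of the images.

\clearpage
\appendix

Section~\ref{app:approx} proves the approximation property and Section~\ref{app:rls} derives the rates from it. Section~\ref{app:useful} records the two classical facts that are used.

\section{Polynomial Approximation of Multi-Layer Kernels}\label{app:approx}

\subsection{Proof of Proposition~\ref{prop:approx}}
\begin{proof}
Expand, in $nd$ variables $u=(u_{ij})$ and with multi-indices $\gamma$,
\[
g\Big(\sum_{i=1}^nf_1\Big(\sum_{j=1}^du_{ij}\Big)\Big)=\sum_{\gamma}w_\gamma u^\gamma .
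\]
The coefficients $w_\gamma$ are non-negative, and the series converges absolutely when $\sum_j|u_{ij}|\leq t$ for all $i$. Let $\phi_\gamma(x):=\sqrt{w_\gamma}\,x^\gamma$. Substituting $u_{ij}=x(i)_j\,x'(i)_j$, and then $u_{ij}=t\,x(i)_j^2$, gives on $\I$
\[
K(x,x')=\sum_\gamma\phi_\gamma(x)\phi_\gamma(x'),\qquad
\sum_\gamma t^{|\gamma|}\phi_\gamma(x)^2=g(nf_1(t))\leq\kappa^2 .
\]
Let $J:=\lceil\log(\kappa^2\ell)/\log t\rceil$, and let $V$ be the span of the $\phi_\gamma$ with $|\gamma|<J$. By Theorem~\ref{thm:feature}, any $f\in H$ can be written $f=\sum_\gamma a_\gamma\phi_\gamma$ with $\sum_\gamma a_\gamma^2=\Vert f\Vert_H^2$. Let $v\in V$ be the part of this sum with $|\gamma|<J$. By the Cauchy--Schwarz inequality,
\[
|f(x)-v(x)|^2\leq\Vert f\Vert_H^2\sum_{|\gamma|\geq J}\phi_\gamma(x)^2\leq\Vert f\Vert_H^2\,\kappa^2t^{-J}\leq\Vert f\Vert_H^2/\ell .
\]

It remains to count. Since $g$ has degree $D$, a nonzero $\phi_\gamma$ involves at most $d^*$ patches. On $\I$ we may replace $x(i)_d^2$ by $1-\sum_{j<d}x(i)_j^2$, which neither raises the degree nor brings in a new patch. So $V$ lies in the span of the monomials of degree less than $J$ that involve at most $d^*$ patches and in which each $x(i)_d$ has exponent $0$ or $1$. As $\log\ell\geq 1$,
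\[
\dim V\leq\binom{n}{d^*}\big(2J^{d-1}\big)^{d^*}\leq Q\log(\ell)^\alpha,
\qquad Q:=(2n)^{d^*}\Big(1+\frac{1+2\log\kappa}{\log t}\Big)^{\alpha}.\qedhere
\]
\end{proof}

\section{Regularized Least-Squares with Multi-Layer Kernels}\label{app:rls}

\subsection{Proof of Proposition~\ref{prop:dev}}
\begin{proof}
Put $p:=Q\log(\ell)^\alpha\geq 1$, so that $\sqrt\varepsilon=54M\sqrt{\tau p/\ell}\geq 1/\sqrt\ell$. Let $H_\varepsilon$ be the space $H$ with the equivalent Hilbert norm $\Vert\cdot\Vert_\varepsilon$, and let $k_x\in H_\varepsilon$ represent evaluation at $x$. Like $K_x$, it depends continuously on $x$. We claim that
\begin{equation}\label{eq:kx}
\Vert k_x\Vert_\varepsilon\leq\kappa/\sqrt\varepsilon\quad\text{for all }x,\qquad\quad \E\Vert k_x\Vert_\varepsilon^2\leq 9p .
\end{equation}
Let $\Vert h\Vert_\varepsilon\leq 1$. Then $\Vert h\Vert_H\leq1/\sqrt\varepsilon$, so $|h(x)|\leq\kappa/\sqrt\varepsilon$, which is the first bound. Since also $\Vert h\Vert_H\leq\sqrt\ell$, Prop.~\ref{prop:approx} provides $v\in V$ with $\Vert h-v\Vert_\infty\leq 1$, and hence $\Vert v\Vert_\rho\leq 2$. Let $e_1,\dots,e_q\in V$, with $q\leq p$, be an orthonormal basis of the image of $V$ in $L_2(\nu)$. By continuity, $v=\sum_j\langle v,e_j\rangle_\rho\,e_j$ at every point $x$ of the support of $\nu$, so that there
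\[
|h(x)|\leq 1+2\Big(\sum_{j=1}^qe_j(x)^2\Big)^{1/2}.
\]
The supremum of the left side over $h$ is $\Vert k_x\Vert_\varepsilon$, and the right side has $L_2(\nu)$-norm at most $1+2\sqrt p\leq3\sqrt p$. This proves~\eqref{eq:kx}.

In the Hilbert tensor product $(\mathbb{R}\oplus H)\otimes H_\varepsilon$, consider the random vector $\xi:=(y,K_x)\otimes k_x$. Then
\[
(y-f(x))\,h(x)=\big\langle\xi,\,(1,-f)\otimes h\big\rangle,\qquad
\Vert(1,-f)\otimes h\Vert\leq(1+\Vert f\Vert_H)\Vert h\Vert_\varepsilon ,
\]
so~\eqref{eq:dev} holds as soon as $\Vert(\Eh-\E)\xi\Vert\leq\sqrt\varepsilon/2$.

We have $\Vert\xi\Vert\leq(|y|+\kappa)\Vert k_x\Vert_\varepsilon$. For $m\geq 2$, Minkowski's inequality and Assumptions~\ref{assump} give
\[
\E\big[(|y|+\kappa)^m\,\big|\,x\big]^{1/m}\leq(m!/2)^{1/m}\max(\sigma,L)+\sqrt{B_\infty}+\kappa\leq(m!/2)^{1/m}M .
\]
Together with~\eqref{eq:kx}, this yields
\[
\E\Vert\xi\Vert^m\leq\tfrac12m!\,U^2R^{m-2},\qquad U:=3M\sqrt p,\qquad R:=M\kappa/\sqrt\varepsilon .
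\]
Moreover $4R\sqrt{\tau/\ell}=4\kappa/(54\sqrt p)\leq U$. By Theorem~\ref{thm:bernstein}, with probability at least $1-e^{-4\tau}$ we have $\Vert(\Eh-\E)\xi\Vert\leq9U\sqrt{\tau/\ell}=\sqrt\varepsilon/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:risk}}
\begin{proof}
Let $\psi:=(T+\lambda)^{-1}f_\rho$, and let $f_\lambda:=\int\psi(x)K_x\,d\nu(x)\in H$ be the population solution. Then $\langle f_\lambda,h\rangle_H=\langle\psi,h\rangle_\rho$ for $h\in H$, and $f_\lambda=T\psi=f_\rho-\lambda\psi$ in $L_2(\nu)$. The source condition and the spectral theorem give
\begin{equation}\label{eq:bias}
\begin{aligned}
\Vert f_\lambda-f_\rho\Vert_\rho^2&=\lambda^2\Vert\psi\Vert_\rho^2\leq B\sup_{0\leq s\leq\kappa^2}\frac{\lambda^2s^\beta}{(s+\lambda)^2}\leq B\lambda^\beta,\\
\Vert f_\lambda\Vert_H^2&=\langle\psi,T\psi\rangle_\rho\leq B\sup_{0\leq s\leq\kappa^2}\frac{s^{1+\beta}}{(s+\lambda)^2}\leq B(\lambda^{\beta-1}+\kappa^2).
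\end{aligned}
\end{equation}
Here we used $s^a\lambda^{2-a}\leq(s+\lambda)^2$ for $0\leq a\leq 2$, except in the second line when $\beta>1$, where the fraction is at most $s^{\beta-1}\leq\kappa^2$.

The optimality of $\fz$ and the two identities for $f_\lambda$ give the normal equations: for all $h\in H$,
\[
\Eh\big[(y-\fz(x))h(x)\big]=\lambda\langle\fz,h\rangle_H,\qquad
\E\big[(y-f_\lambda(x))h(x)\big]=\lambda\langle f_\lambda,h\rangle_H .
\]
Subtract them with $h=u:=\fz-f_\lambda$, and write $y-f_\lambda=(y-\fz)+u$ in the second one. We obtain
\[
\Vert u\Vert_\rho^2+\lambda\Vert u\Vert_H^2=(\Eh-\E)\big[(y-\fz(x))\,u(x)\big].
\]
As $\lambda\geq\varepsilon$, the left side is at least $\Vert u\Vert_\varepsilon^2$. Bound the right side by~\eqref{eq:dev}, and use $\sqrt\varepsilon\,\Vert u\Vert_H\leq\Vert u\Vert_\varepsilon$:
\[
\Vert u\Vert_\varepsilon\leq\frac{\sqrt\varepsilon}{2}\big(1+\Vert\fz\Vert_H\big)\leq\frac{\sqrt\varepsilon}{2}\big(1+\Vert f_\lambda\Vert_H\big)+\frac12\Vert u\Vert_\varepsilon .
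\]
Hence $\Vert u\Vert_\rho\leq\Vert u\Vert_\varepsilon\leq\sqrt\varepsilon\,(1+\Vert f_\lambda\Vert_H)$. By~\eqref{eq:bias} and $\varepsilon\leq\lambda$,
\[
\Vert\fz-f_\rho\Vert_\rho^2\leq3\big(\Vert f_\lambda-f_\rho\Vert_\rho^2+\varepsilon+\varepsilon\Vert f_\lambda\Vert_H^2\big)\leq6B\lambda^\beta+3(1+B\kappa^2)\varepsilon .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Since $A\tau\geq 1$, each of the three conditions forces $\ell\geq e$, that is, $\ell\geq 3$. They also give, in order,
\[
\ell\lambda_\ell=\ell^{\frac{\beta-1}{\beta}}\geq A\beta^{-\alpha}\tau^2\log(\ell)^\alpha,\qquad
\ell\lambda_\ell=\log(\ell)^\mu\geq A\tau\log(\ell)^\alpha,\qquad
\ell\lambda_\ell=\log(\ell)^{\alpha/\beta}\geq A\tau\log(\ell)^\alpha .
\]
As $A=2^\alpha A_0$ and $\beta\leq 2$, we have $\lambda_\ell\geq\varepsilon$ in every case. In every case also $\lambda_\ell^\beta\leq a_\ell$ and $\varepsilon\leq A_0\tau a_\ell$. By Props.~\ref{prop:dev} and~\ref{prop:risk}, with probability at least $1-e^{-4\tau}$,
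\[
\Vert f_{\mathbf{z},\lambda_\ell}-f_\rho\Vert_\rho^2\leq6Ba_\ell+3(1+B\kappa^2)A_0\tau a_\ell\leq3C\tau a_\ell .\qedhere
\]
\end{proof}

\section{Useful Theorems}\label{app:useful}

\begin{thm}[{\cite[Thm.~4.21]{SC}}]\label{thm:feature}
Let $(\phi_\gamma)$ be a countable family of real functions on a set, with $\sum_\gamma\phi_\gamma(x)^2<\infty$ at every point. The RKHS of the kernel $\sum_\gamma\phi_\gamma(x)\phi_\gamma(x')$ consists of the functions $\sum_\gamma a_\gamma\phi_\gamma$ with $\sum_\gamma a_\gamma^2<\infty$. The squared norm of such a function is the minimum of $\sum_\gamma a_\gamma^2$ over its representations.
\end{thm}

The second fact is a special case of Bernstein's inequality in Hilbert space~\cite{PS}. We include the argument of~\cite{Pinelis} so that the constants can be checked.

\begin{thm}\label{thm:bernstein}
Let $\xi,\xi_1,\dots,\xi_\ell$ be i.i.d.\ random vectors in a separable Hilbert space, and let $U,R>0$ satisfy $\E\Vert\xi\Vert^m\leq\frac12m!\,U^2R^{m-2}$ for all integers $m\geq 2$. If $\tau\geq 1$ and $4R\sqrt{\tau/\ell}\leq U$, then with probability at least $1-e^{-4\tau}$
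\[
\Big\Vert\frac1\ell\sum_{i=1}^\ell\xi_i-\E\xi\Big\Vert\leq9U\sqrt{\tau/\ell}.
\]
\end{thm}

\begin{proof}
For vectors $a,w$, let $F(s):=\cosh\Vert a+sw\Vert=\sum_{j\geq0}\Vert a+sw\Vert^{2j}/(2j)!$. For $j\geq 1$, the second derivative of $\Vert a+sw\Vert^{2j}$ is at most $2j(2j-1)\Vert w\Vert^2\Vert a+sw\Vert^{2j-2}$. Hence $F''(s)\leq\Vert w\Vert^2F(s)\leq\Vert w\Vert^2e^{s\Vert w\Vert}\cosh\Vert a\Vert$ for $s\geq0$, and Taylor's formula gives
\begin{equation}\label{eq:cosh}
\cosh\Vert a+w\Vert\leq F'(0)+\big(e^{\Vert w\Vert}-\Vert w\Vert\big)\cosh\Vert a\Vert ,
\end{equation}
where $F'(0)$ is $\langle a,w\rangle$ times a function of $a$.

Let $\theta:=\sqrt{\tau/\ell}/U$ and $\zeta_i:=\theta(\xi_i-\E\xi)$. Since $\E\Vert\zeta_i\Vert^m\leq(2\theta)^m\E\Vert\xi\Vert^m$ and $2\theta R\leq\frac12$,
\[
\E\big[e^{\Vert\zeta_i\Vert}-\Vert\zeta_i\Vert\big]\leq1+2\theta^2U^2\sum_{m\geq2}(2\theta R)^{m-2}\leq1+4\tau/\ell .
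\]
Apply~\eqref{eq:cosh} with $a=\zeta_1+\dots+\zeta_{i-1}$ and $w=\zeta_i$. Given $a$, the term $F'(0)$ has mean zero, so by induction $\E\cosh\Vert\sum_i\zeta_i\Vert\leq(1+4\tau/\ell)^\ell\leq e^{4\tau}$. By Markov's inequality, $\Vert\sum_i\zeta_i\Vert>9\tau$ has probability at most $2e^{-5\tau}\leq e^{-4\tau}$. Dividing by $\theta\ell$ gives the result.
\end{proof}

\end{document}
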